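# Doubly Exponential Iteration Bounds for Local Natural Policy Gradient in General-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a general-sum linear-quadratic (LQ) game on a graph, with horizon $T$, in which the agents simultaneously run natural policy gradient using their $\kappa$-hop neighborhoods and a common step size. The existing convergence guarantee needs a noise condition that fails on large networks unless actuation becomes negligible. We determine how many iterations the algorithm can need without that condition. We construct games whose unique feedback Nash equilibrium uses only one-hop information and to which the algorithm, with a suitable constant step, converges globally. Yet from zero gains, for radii between order $\log T$ and the diameter, every sequence of positive step sizes needs more than $(\kappa/240)^{2^{T-1}}$ iterations. Steps that respect each agent's own curvature need a tower of $T-1$ exponentials. For fixed $T$ the exponent $2^{T-1}$ is exact: with bounded data and initial gains, every linearly stable fixed point is reached to accuracy $\epsilon$ in $O(D^{2^{T-1}}+\log(1/\epsilon))$ iterations, where $D$ is the dimension of a neighborhood and gains are truncated to it. On a related family with exponentially decaying gains, the best choice of radius and steps takes $\Theta((\log(1/\epsilon))^{2^{T-1}})$ iterations.

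**Keywords:** Linear quadratic games, multi-agent systems, natural policy gradient, lower bounds.

## 1. Introduction

A learning algorithm for a large network of self-interested agents should use little information at each agent and should finish in few iterations. LQ games allow both requirements to be studied exactly. We refer to Başar and Olsder (1999) for the theory of their feedback Nash equilibria (NE).

For a single agent, policy gradient methods converge globally at a linear rate (Fazel et al., 2018). In general-sum LQ games they may fail to converge (Mazumdar et al., 2020). Thömmes et al. (2026) analyze their local stability and limit cycles over an infinite horizon, and Guan et al. (2024) study policy iteration as an alternative. Over a finite horizon, Hambly et al. (2023) prove global linear convergence of natural policy gradient under a condition on the system noise.

A second line of work reduces the information that each agent needs. In cooperative problems, the influence of an agent often decays exponentially with distance, so that local policies are nearly optimal and can be learned (Qu et al., 2020; Alfano and Rebeschini, 2021; Shin et al., 2023; Olsson et al., 2024). Shibl et al. (2025) bring this approach to general-sum LQ games. They restrict the algorithm of Hambly et al. to $\kappa$-hop neighborhoods. They state that the resulting error is exponentially small in $\kappa$ (their Theorems 7 and 8) and that, under the noise condition, convergence remains linear (their Lemma 6). This suggests that a radius and an iteration count of order $\log(1/\epsilon)$ could give accuracy $\epsilon$ on a network of any size.

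However, the noise condition excludes large networks with fixed local parameters, whatever the noise level (Section 2.2). In this paper, we ask how far the convergence guarantee extends without it. We prove three results.

- **Upper bound (Theorem 3).** For bounded data and initial gains, local linear stability of a fixed point implies global linear convergence after a delay of $O(D^{2^{T-1}})$ iterations. Here $T$ is fixed, and with truncated gains $D$ is the dimension of a neighborhood.
- **Matching lower bound (Theorem 4).** From zero gains, a delay of this order occurs for every schedule of positive step sizes. The equilibrium of the example uses only one-hop information. The bound covers the full-information algorithm, which can need $12^{2^{T-1}}$ iterations with $O(T^2)$ agents. Cautious steps increase the delay to a tower of exponentials.
- **Best choice of radius (Theorem 9).** On a family where accuracy forces the radius to be large, the optimally tuned truncated algorithm needs $\Theta((\log(1/\epsilon))^{2^{T-1}})$ iterations from zero gains.

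The lower bounds concern simultaneous updates with a step size shared by all agents and stages. They are not hardness results for the games, which backward induction solves directly. The games violate the noise condition, so the earlier convergence theorems are not contradicted.

The closest published lower bound we know is that of Li et al. (2023). They show that softmax policy gradient can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations in a $\gamma$-discounted Markov decision process with state space $\mathcal S$. We borrow their idea of a chain in which each link raises the convergence time to a power. Anagnostides et al. (2026) give exponential and doubly exponential bounds for follow the regularized leader in potential games. Neither work treats LQ games or the information radius. Our proofs also use the transient growth of nonnormal Toeplitz iterations (Trefethen and Embree, 2005), related in control to string instability (Swaroop and Hedrick, 1996). The way one transient destabilizes the next stage is akin to the peaking phenomenon of Sussmann and Kokotović (1991).

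Section 2 describes the model and the algorithm. Section 3 proves the bounds, Section 4 works out an instance with 60 agents, and Section 5 concludes.

**Notation:** Superscripts index agents and subscripts index time, unless stated otherwise. The iteration number appears in parentheses. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_{\max}$ for the largest absolute entry. The graph distance is $d(i,j)$, and $\mathcal N_i^\kappa=\{j:d(i,j)\le\kappa\}$. The block of a matrix $M$ for agents $i,j$ is $M(i,j)$. We call $M$ *$\kappa$-hop* if $M(i,j)=0$ whenever $d(i,j)>\kappa$. We regard $\mathbb C^d$ as the real Euclidean space $\mathbb R^{2d}$, write $\iota=\sqrt{-1}$, and use $\top$ for the real adjoint. The $h$-fold iterated exponential is $\exp^{(h)}$.

## 2. Model

### 2.1. $N$-Player General-Sum Linear-Quadratic Games

Each of $N$ agents occupies a node of an undirected graph and owns some coordinates of the state $x_t\in\mathbb R^n$. Agent $i$ applies $u_t^i=-K_t^ix_t$ for $t=0,\dots,T-1$. The dynamics and costs are

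$$x_{t+1}=Ax_t+\sum_iB^iu_t^i+w_t,\qquad C^i(K)=\mathbb E\Big[\sum_{t=0}^{T}x_t^\top Q^ix_t+\sum_{t=0}^{T-1}(u_t^i)^\top R^iu_t^i\Big],$$

where $Q^i,R^i\succ0$. We write $B=[B^1\ \cdots\ B^N]$.

**Assumption 1** *The vectors $x_0,w_0,\dots,w_{T-1}$ are independent standard Gaussians.*

This fixes only the costs. The iterates of the algorithm below do not depend on the covariances.

**Definition 1** *The Nash gap of $K$ is*

$$\operatorname{Gap}(K)=\max_i\Big[C^i(K)-\inf_{\tilde K^i}C^i(\tilde K^i,K^{-i})\Big].$$

*If the feedback NE $K^*$ is unique, we set $\operatorname{err}(K)=\min\{\operatorname{Gap}(K),\,|K-K^*|_{\max}\}$.*

A lower bound on $\operatorname{err}$ applies to both measures of accuracy.

### 2.2. Natural Policy Gradient Algorithm

Fix $\kappa\in\{1,2,\dots,\infty\}$. Given $K$, agent $i$ computes

$$
\begin{aligned}
F_t^i&=A-\sum_{j\in\mathcal N_i^\kappa}B^jK_t^j,\\
P_t^i&=Q^i+(K_t^i)^\top R^iK_t^i+(F_t^i)^\top P_{t+1}^iF_t^i,\qquad P_T^i=Q^i,\\
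E_t^i&=R^iK_t^i-(B^i)^\top P_{t+1}^iF_t^i.
\end{aligned}\tag{1}
$$

> **Algorithm 1** (Local natural policy gradient). Given $K^{(0)}$ and steps $s_m>0$, for $m=0,1,\dots$ and all $i,t$ set
> $$K_t^{i,(m+1)}=K_t^{i,(m)}-s_m\,\Pi_i\big(E_t^i(K^{(m)})\big).$$

We treat two versions.

- In the *untruncated* version, $\Pi_i$ is the identity. With $s_m=2\eta$, this is the update displayed by Shibl et al. (2025).
- In the *truncated* version, $K^{(0)}$ is $\kappa$-hop and $\Pi_i$ zeroes the columns of agents outside $\mathcal N_i^\kappa$. This enforces their requirement that each control use only nearby states.

For $\kappa=\infty$, both are the algorithm of Hambly et al. (2023).

Stacking (1) over the agents gives

$$E_t=\Phi_tK_t-b_t,\tag{2}$$

where $b_t^i=(B^i)^\top P_{t+1}^iA$ and

$$\Phi_t(i,j)=\delta_{ij}R^i+(B^i)^\top P_{t+1}^iB^j\quad\text{for } j\in\mathcal N_i^\kappa.$$

The other blocks of $\Phi_t$ are zero. Both $\Phi_t$ and $b_t$ depend only on $K_{t+1},\dots,K_{T-1}$.

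**Lemma 2 (Başar and Olsder, 1999, Remark 6.5 and Corollary 6.4)** *Take $\kappa=\infty$. If $E_t(K^*)=0$ and $\Phi_t(K^*)$ is nonsingular for every $t$, then $K^*$ is the unique solution of the coupled Riccati equations and the unique feedback NE.*

Keep $\kappa=\infty$ for the moment. Adding $Y$ to the single gain $K_t^i$ changes $C^i$ by

$$\operatorname{Tr}\big[\big(2Y^\top E_t^i+Y^\top\Phi_t(i,i)Y\big)\,\mathbb E[x_tx_t^\top]\big].$$

Since $\mathbb E[x_tx_t^\top]\succeq I$, the choice $Y=-\Phi_t(i,i)^{-1}E_t^i$ gives

$$\operatorname{Gap}(K)\ge\|E_t^i\|_F^2\,/\,\|\Phi_t(i,i)\|.\tag{3}$$

The same formula shows that the unilateral update $Y=-sE_t^i$ cannot raise $C^i$ if $s\|\Phi_t(i,i)\|\le2$. For any $\kappa$, we call the steps *cautious* if $s_m\|\Phi_t(i,i)\|\le2$ at $K^{(m)}$ for all $m,i,t$.

Finally, consider the noise condition, Assumption 4 of Shibl et al. (2025). Let $\sigma_X,\sigma_Q,\sigma_R$ be the smallest eigenvalues of the covariances, the $Q^i$ and the $R^i$, respectively. Let $\gamma_B=\max_i\|B^i\|$, and let $\Sigma=\sum_t\mathbb E[x_tx_t^\top]$ at $K^*$. The condition implies

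$$\frac{\sigma_X^5}{\|\Sigma\|}>20(N-1)^2T^2n\,\frac{\gamma_B^4\max_iC^i(K^*)^4}{\sigma_Q^2\sigma_R^2}.$$

For arbitrary covariances, $\|\Sigma\|\ge\sigma_X$ and $C^i(K^*)\ge n\sigma_Q\sigma_X$. Hence the condition forces

$$\big(\gamma_B^2\sigma_Q/\sigma_R\big)^2<\frac1{20(N-1)^2T^2n^5}.$$

The noise level has cancelled. A guarantee for growing networks with fixed local parameters therefore needs a different hypothesis.

## 3. Iteration Bounds

### 3.1. Upper Bound

By (2), the columns of $K_t$ evolve separately once the later gains are given. For a state coordinate $c$, let $\Phi_{t,c}$ be the principal submatrix of $\Phi_t$ on the rows that are updated in column $c$. Let $D$ be the largest number of state and control coordinates in a $\kappa$-hop neighborhood. In the untruncated version, let $D$ instead count all coordinates in the network.

**Assumption 2** *The step is a constant $s$, and the update has a fixed point $\bar K$, which is $\kappa$-hop in the truncated version. Each matrix $I-s\Phi_{t,c}(\bar K)$ has spectral radius at most $\rho<1$ and norm at most $\Lambda$. Also $s,\|A\|,\|B^i\|,\|Q^i\|,\|R^i\|,|\bar K|_{\max}\le\Lambda$.*

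The Jacobian of the update is block triangular, with diagonal blocks $I-s\Phi_{t,c}$. The condition $\rho<1$ therefore says exactly that $\bar K$ is linearly stable.

**Theorem 3** *Under Assumption 2, if $|K^{(0)}|_{\max}\le\Lambda$, then*

$$|K^{(m)}-\bar K|_{\max}\le\exp\big(CD^{2^{T-1}}\big)\Big(\frac{3+\rho}4\Big)^m\qquad\text{for all }m,$$

*where $C$ depends only on $T,\Lambda,\rho$. In particular, accuracy $\epsilon$ is reached after $O(D^{2^{T-1}}+\log(1/\epsilon))$ iterations.*

**Proof for Theorem 3:** The constant $C$ may increase from line to line. Put $\rho_1=(1+\rho)/2$ and $\rho_2=(3+\rho)/4$.

Fix $t,c$ and let $M=I-s\Phi_{t,c}(\bar K)$, which has order at most $D$. The strictly triangular part of a Schur form of $M$ has norm at most $\Lambda+1$. For $|\zeta|=\rho_1$, a finite Neumann series gives

$$\|(\zeta I-M)^{-1}\|\le\sum_{j<D}(\Lambda+1)^j(\rho_1-\rho)^{-j-1}\le e^{CD}.$$

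Cauchy's formula then gives $\|M^m\|\le e^{CD}\rho_1^m$. Thus the norm $\|v\|_*=\sup_{m\ge0}\rho_1^{-m}\|M^mv\|$ satisfies

$$\|v\|\le\|v\|_*\le e^{CD}\|v\|,\qquad\|Mv\|_*\le\rho_1\|v\|_*.$$

At stage $T-1$ the coefficients in (2) are constant, so the entrywise error there is at most $e^{CD}\rho_2^m$.

Now suppose that the entrywise error of all stages after $t$ is at most $\delta_m=e^{\Theta}\rho_2^m$, where $\Theta\ge D$. Each gain has at most $D$ rows and $D$ nonzero columns, and each neighborhood has at most $D$ agents. So at these stages the matrices $K^i,F^i$ have norm at most $CD^2(1+\delta_m)$. They differ from their values at $\bar K$ by at most $CD^2\delta_m$.

By (1), $P_{t+1}^i$ is a sum of at most $2T$ products, each containing one cost matrix and at most $2T$ such factors. It therefore differs from its value at $\bar K$ by at most $CD^{4T}\delta_m(1+\delta_m)^{2T}$.

Let $v_m$ be the error in column $c$ of stage $t$. Subtracting the fixed point equation from the update gives $v_{m+1}=(M+M_m)v_m+f_m$, where $\|M_m\|,\|f_m\|\le e^{CD}\delta_m(1+\delta_m)^{2T}$. Consequently,

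$$\|v_{m+1}\|_*\le(\rho_1+g_m)\|v_m\|_*+g_m,\qquad g_m=e^{C\Theta}\rho_2^m.$$

Unrolling this inequality yields

$$\rho_2^{-m}\|v_m\|_*\le\Big(\|v_0\|_*+\frac{e^{C\Theta}}{\rho_2-\rho_1}\Big)\prod_{j\ge0}\Big(1+\frac{g_j}{\rho_1}\Big).$$

There are $O(\Theta)$ indices with $g_j>1$, and each contributes $O(\Theta)$ to the logarithm of the product. The other indices contribute $O(1)$ in total. As $\|v_0\|_*\le e^{CD}$, the error at stage $t$ is at most $e^{C\Theta^2}\rho_2^m$. Applying $\Theta\mapsto C\Theta^2$ a total of $T-1$ times, starting from $CD$, proves the theorem. ∎

### 3.2. Lower Bound

The next result shows that every squaring in this proof can occur. Put

$$\chi=2000T,\qquad\omega=\frac1{12\chi},\qquad r=\frac1{8\chi},\qquad\epsilon_T=(3\cdot10^6\,T)^{-2}.$$

**Theorem 4** *For all $T\ge2$ and $\ell\ge1$ there is a time-invariant game $\mathbb G(T,\ell)$ with $\ell+T(T+1)$ agents, on a path with a clique attached at one end, such that the following hold.*

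*(a) The matrices $A,B,Q^i$ are one-hop, and each agent has $O(T)$ coordinates. Moreover, $\|A\|\le1/(8\chi)$, $\|B^i\|=1$, $(2\chi)^{-1}I\preceq Q^i\preceq\chi I$ and $rI\preceq R^i\preceq I$.*

*(b) The feedback NE $K^*$ is unique and one-hop, and its closed-loop matrix has square zero. The matrices $\Phi_t(K^*)$ and their inverses are one-hop and have norm at most $40$.*

*(c) For every $\kappa\ge1$, both versions of Algorithm 1 with $s_m=1/2$ converge to $K^*$ from every allowed initialization. Assumption 2 holds with $\bar K=K^*$, $\rho=3/4$ and $\Lambda=\chi$.*

*(d) Let $k=\min\{\kappa,\ell\}\ge240\ln(10^5T)$ and $K^{(0)}=0$. For both versions and every sequence of positive steps,*

$$\operatorname{err}(K^{(m)})\ge\epsilon_T\qquad\text{for all }m\le(k/240)^{2^{T-1}}.$$

*If the steps are cautious, the same inequality holds for all $m<\exp^{(T-1)}(k/240)$.*

Since (d) covers all sequences, it covers adaptively chosen steps. For the truncated version, $D=O(Tk+T^2)$. For fixed $T$, the bounds of Theorems 3 and 4 therefore agree up to a constant factor. Taking $\ell=\lceil240\ln(10^5T)\rceil$ and $\kappa=\infty$ gives the bound $12^{2^{T-1}}$ stated in the introduction.

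In the construction, the path amplifies an error at the last stage to size $e^{\Omega(k)}$. An error of size $e^\nu$ at one stage persists for order $\nu$ iterations. During that time it multiplies an error at the preceding stage by $e^{\Omega(\nu)}$ per iteration, which produces size $e^{\Omega(\nu^2)}$. A rotation prevents any real step size from cancelling these errors.

**Agents.** Define *levels*

$$V_h=\mathbb C^{T+1-h}\quad(1\le h\le T),\qquad V_0=(\mathbb R^2)^\ell\otimes V_1,\qquad V=V_0\oplus\dots\oplus V_T.$$

Each real coordinate of $V_1,\dots,V_T$ belongs to a separate *hub agent*. *Path agent* $p\in\{1,\dots,\ell\}$ owns the $p$-th block $\mathbb R^2\otimes V_1$ of $V_0$. The hub agents and path agent 1 form a clique, and consecutive path agents are adjacent. Thus path agent $p$ is at distance $p$ from every hub agent. We write $v^i$ for the coordinates of $v\in V$ owned by agent $i$.

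**Dynamics.** For $1\le h<T$, let $J_h:V_{h+1}\to V_h$ be a complex-linear isometry onto the vectors whose complex coordinates sum to zero. Define the isometry $J_0:V_1\to V_0$ by

$$J_0v=(y_\circ,0,\dots,0)\otimes v,\qquad y_\circ=(4/5,\,3/5)^\top.$$

Let $J:V\to V$ equal $J_h$ on $V_{h+1}$ and zero on $V_0$. The state is $x=(e,q)\in V\times V$ and the joint control is $u\in V$, with

$$e_{t+1}=u_t-\omega Je_t+\text{noise},\qquad q_{t+1}=\omega Je_t+\text{noise}.$$

**Costs.** Set $R^i=rI$ and

$$x^\top Q^ix=e^\top(G^i-\omega^2J^\top J)e+\|q\|^2-r\|e^i+q^i\|^2.\tag{4}$$

The symmetric matrix $G^i$ is block diagonal over the levels. Its block $G_h^i$ is the identity unless specified below. Let

$$\Delta=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad X=\begin{bmatrix}12&-24\\6&-12\end{bmatrix}.$$

Then $X^2=0$, $\|X\|=30$ and $\|\Delta\|+\|\Delta X\|\le40$.

For path agent $p$, let $\Delta,X$ act on the factor $\mathbb R^2$, put $v^0=0$, and define

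$$v^\top G_0^pv=\|\Delta^{1/2}(v^p+Xv^{p-1})\|^2+\sum_{p'\ne p}\|v^{p'}\|^2.$$

Next, let hub agent $i$ own the real or imaginary part of the complex coordinate $v_j$ of $V_h$. Define two forms on $V_h$:

$$v^\top G_h^iv=\big(((1+\iota)v)^i\big)^2+\|v\|^2-(v^i)^2,\qquad v^\top\Gamma^iv=\Big|2\sum_lv_l-v_j\Big|^2+\sum_{l\ne j}|v_l|^2.$$

For $1\le g\le h$, put $J_{g,h}=J_g\cdots J_{h-1}$, with $J_{h,h}=I$, and

$$\Gamma_g^i=I+J_{g,h}(\Gamma^i-I)J_{g,h}^\top.$$

Set $G_g^i=\Gamma_g^i$ for $1\le g<h$, and $G_0^i=I_{2\ell}\otimes\Gamma_1^i$. This completes the game.

The maps $\Gamma_g^i$ are complex-linear and satisfy $J_{g,h}^\top\Gamma_g^iJ_{g,h}=\Gamma^i$. Differentiating each form in its owner's coordinates gives

$$(G_0^pv)^p=\Delta(v^p+Xv^{p-1}),\qquad(G_h^iv)^i=((1+\iota)v)^i,\qquad(\Gamma^iv)^i=-v^i\ \text{ if }\sum_lv_l=0.\tag{5}$$

Also $G_h^i(i,i)=\Gamma^i(i,i)=1$.

The proof of Theorem 4 uses four supporting lemmas. The first removes the control costs from the calculation.

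**Lemma 5** *Suppose $K_t(e,q)=-(\omega J+Z_t)e$ for all $t$. Let $Z_t^{[i]}$ be $Z_t$ with the rows of agents outside $\mathcal N_i^\kappa$ replaced by the corresponding rows of $-\omega J$. Define*

$$H_T^i=G^i-\omega^2J^\top J,\qquad H_t^i=G^i+(Z_t^{[i]})^\top H_{t+1}^iZ_t^{[i]}.\tag{6}$$

*Then $E_t^i(e,q)=-(H_{t+1}^iZ_t^{[i]}e)^i$, and $\Phi_t(i,j)=H_{t+1}^i(i,j)$ for $j\in\mathcal N_i^\kappa$.*

**Proof** Let $S(e,q)=e^i+q^i$ and $\tilde P_t=P_t^i+rS^\top S$. We have

$$F_t^i(e,q)=(Z_t^{[i]}e,\ \omega Je),\qquad SF_t^i=-K_t^i,\qquad SB^j=\delta_{ij}I.$$

Substituting these identities into (1) and (2) gives

$$\tilde P_t=\tilde P_T+(F_t^i)^\top\tilde P_{t+1}F_t^i,\qquad E_t^i=-(B^i)^\top\tilde P_{t+1}F_t^i,\qquad\Phi_t(i,j)=(B^i)^\top\tilde P_{t+1}B^j.$$

By (4), $\tilde P_T=\operatorname{diag}(H_T^i,I)$. Backward induction gives $\tilde P_t=\operatorname{diag}(H_t^i,I)$, and the claims follow. ∎

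Call a map on $V$ *graded* if it vanishes on $V_0$ and sends each $V_{h+1}$ into $V_h$. If all $Z_t$ are graded, then so are all $Z_t^{[i]}$. By (6), each $H_t^i$ is then block diagonal over the levels, with block $G_0^i$ on $V_0$.

The next lemma reduces the algorithm to a linear recursion on the path and a family of scalar recursions. Throughout, $k=\min\{\kappa,\ell\}$.

**Lemma 6** *Start either version at $K^{(0)}=0$. Every iterate has the form in Lemma 5 with graded $Z_t$. On $V_1$ we have $Z_tv=y\otimes v$, where $y\in(\mathbb R^2)^\ell$ does not depend on $t$. On $V_{h+1}$, for $1\le h<T$, we have $Z_t=z_{t,h}J_h$ with $z_{t,h}\in\mathbb C$.*

*Initially $y=-\omega(y_\circ,0,\dots,0)$ and $z_{t,h}=-\omega$. With $y_0=0$, a step of size $s$ acts by*

$$y_p\leftarrow y_p-s\Delta(y_p+Xy_{p-1})\quad(p\le k),\qquad z_{t,h}\leftarrow\big(1-s(1+\iota)+s\,a_{t,h}\big)z_{t,h}.\tag{7}$$

*Here, writing $z_{t,0}=\|(y_1,\dots,y_k)\|$, $j_*=\min\{h,T-1-t\}$ and $\pi_j=\prod_{l=1}^j|z_{t+l,h-l}|^2$,*

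$$a_{t,h}=\sum_{j=1}^{j_*}\pi_j+\omega^2\pi_{j_*}\mathbf 1\{h>j_*\}.$$

*Abbreviate $z_h=z_{T-1-h,h}$ and $a_h=a_{T-1-h,h}$. For $1\le h<T$:*

*(i) $a_h\ge|z_{h-1}|^2$, and $\Phi_{T-1-h}(i,i)=1+a_h$ for each agent $i$ at level $h$.*

*(ii) If $|z_h|\ge1$, then $\operatorname{Gap}(K)\ge1/6$ and $\operatorname{err}(K)\ge\epsilon_T$.*

*(iii) If $\max_p\|y_p\|\ge\omega/4$, then $\operatorname{err}(K)\ge\epsilon_T$.*

**Proof** We use induction on the iteration. Zero gains correspond to $Z_t=-\omega J$, which has the stated form. By Lemma 5, the update preserves gradedness.

By Lemma 5 and (5), path agent $p$ updates as in (7). All nonzero columns belong to hub agents. Truncation therefore only freezes the path agents $p>\kappa$ at $y_p=0$. In both versions, a hub agent's matrix $Z_t^{[i]}$ differs from $Z_t$ only by setting $y_p=0$ for $p>k$.

Let $i$ be a hub agent at level $h<T$. Unroll (6) until either level 0 or time $T$ is reached. Since the $\Gamma_g^i$ are complex-linear and $J_{g,h}^\top\Gamma_g^iJ_{g,h}=\Gamma^i$, the block of $H_{t+1}^i$ on $V_h$ is

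$$G_h^i+\Big(\sum_{j=1}^{j_*}\pi_j\Big)\Gamma^i-\omega^2\pi_{j_*}\mathbf 1\{h>j_*\}\,I.$$

For $v$ in the range of $J_h$, (5) gives $(H_{t+1}^iv)^i=((1+\iota-a_{t,h})v)^i$. This holds for every agent at level $h$, which proves (7) and closes the induction. When $t=T-1-h$ we have $j_*=h$, and (i) follows.

For (ii), evaluate the full-information quantities in (3) at the current iterate. The calculation is the same, with $\|y\|$ in place of $z_{t,0}$ and some $a\ge0$ in place of $a_h$. Level $h$ has $2d$ agents, where $d=T+1-h\ge2$. At stage $T-1-h$, each has $\Phi(i,i)=1+a$, and

$$\sum_i\|E^i\|_F^2=2(d-1)\big((1-a)^2+1\big)|z_h|^2.$$

Since $(1-a)^2+1\ge(1+a)/3$, inequality (3) gives $\operatorname{Gap}(K)\ge|z_h|^2/6$. The equilibrium is $Z=0$; this is verified from Lemma 5 alone in the proof of Theorem 4(b). Some entry of $z_hJ_h$ has size at least $|z_h|/\sqrt{2T}$, so (ii) follows.

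For (iii), put $\xi_p=\Delta(y_p+Xy_{p-1})$ for $1\le p\le\ell$, and $\xi_0=0$. Path agent $p$ has $\|E^p\|_F^2=2T\|\xi_p\|^2$ and $\|\Phi(p,p)\|=2$. Because $X^2=0$,

$$y_p=\Delta^{-1}\xi_p-X\Delta^{-1}\xi_{p-1}.$$

Hence $\max_p\|\xi_p\|\ge\max_p\|y_p\|/31$, and (3) gives $\operatorname{Gap}(K)\ge(\omega/124)^2\ge\epsilon_T$. Also $|Z|_{\max}\ge\omega/(4\sqrt2)\ge\epsilon_T$. ∎

To handle all step sizes together, we measure progress by the clock

$$\theta_m=\min\{s_m,1\},\qquad\tau_m=\sum_{j<m}\theta_j\le m.$$

**Lemma 7** *If $k\ge12$ and $\tau_m\le k/60$, then $\max_{p\le k}\|y_p^{(m)}\|\ge(\omega/4)e^{\tau_m}$.*

**Proof** Let $\varphi(\zeta)=\Delta(I+\zeta X)$ and expand

$$-\omega\prod_{j<m}\big(I-s_j\varphi(\zeta)\big)\,y_\circ=\sum_{p\ge1}\hat y_p\zeta^{p-1}.$$

By (7), $\hat y_p=y_p^{(m)}$ for $p\le k$. Also $\sum_p\|\hat y_p\|\le\omega\prod_{j<m}(1+40s_j)$.

Direct multiplication gives $\varphi(1/2)y_\circ=-2y_\circ$. At $\zeta=1/2$, the polynomial therefore has norm $W=\omega\prod_{j<m}(1+2s_j)$. Since

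$$\frac{1+40s_j}{1+2s_j}\le\min\{20,\,1+38s_j\}\le e^{38\theta_j},$$

the terms with $p>k$ contribute at most $2^{-k}e^{38\tau_m}W\le W/2$. The terms with $p\le k$ contribute at most $2\max_{p\le k}\|y_p^{(m)}\|$. This maximum is thus at least $W/4$. Finally, $1+2s_j\ge e^{\theta_j}$. ∎

Put $\lambda_h(m)=\ln|z_h^{(m)}|$. We say that level $h\ge1$ is *charged to height $\nu$ at iteration $m$* if

$$\nu\ge\ln(4/\omega),\qquad\lambda_h(m)\ge\nu,\qquad\tau_m\le\nu.$$

Note that $\ln(4/\omega)=\ln(96000T)>12$.

**Lemma 8** *Let $\psi(x)=2x$. If the steps are cautious, one may instead take $\psi(x)=(e^{2x}-1)/2$. For $1\le h<T$,*

$$\lambda_h(m+1)-\lambda_h(m)\ge\begin{cases}-\theta_m&\text{always},\\ \theta_m\psi(x)&\text{if }\lambda_{h-1}(m)\ge x\ge0.\end{cases}\tag{8}$$

*Suppose that level $h$ is charged to height $\nu$ at $m'$. Let $m''$ be the first iteration with $\tau_{m''}\ge\tau_{m'}+\nu$, or $\infty$ if there is none. Then $|z_h^{(m)}|\ge1$ for $m'\le m<m''$.*

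*If also $h\le T-2$ and $m''<\infty$, then level $h+1$ is charged at $m''$ to height $\nu^2/2$, and to height $e^\nu$ if the steps are cautious.*

**Proof** The multiplier in (7) has squared modulus $(1-s+sa_h)^2+s^2$. This is at least 1 if $s\ge1$. If $s\le1$, it is at least $1-2s+2s^2\ge e^{-2s}$. This proves the first case of (8).

In the second case, Lemma 6(i) gives $a_h\ge e^{2x}$. The modulus is then at least $1+\theta_m(e^{2x}-1)$, which is at least $e^{2\theta_mx}$ by convexity. Cautious steps satisfy $s_m(1+a_h)\le2$, so $\theta_m(e^{2x}-1)\le2$. The inequality $\ln(1+v)\ge v/2$ on $[0,2]$ then gives the second choice of $\psi$.

For $m'\le m<m''$, the first case of (8) gives

$$\lambda_h(m)\ge x_m:=\nu-(\tau_m-\tau_{m'})>0.$$

Now let $h\le T-2$ and $m''<\infty$. The intervals $[x_m-\theta_m,x_m]$ cover $[0,\nu]$, and $\psi$ is increasing and nonnegative on $[0,\infty)$. Applying both cases of (8) to level $h+1$ gives

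$$\lambda_{h+1}(m'')\ge\ln\omega-\tau_{m'}+\sum_{m=m'}^{m''-1}\theta_m\psi(x_m)\ge-2\nu+\int_0^\nu\psi(x)\,dx.$$

As $\nu>12$, the right side is at least $\nu^2/2$ for the first choice of $\psi$ and at least $e^\nu$ for the second. Both numbers exceed $2\nu+1\ge\tau_{m''}$. ∎

**Proof for Theorem 4:** *(a)* The sparsity and dimension claims follow from the construction, as do $\|B^i\|=1$ and $\|A\|=\sqrt2\,\omega\le1/(8\chi)$.

Each of $G_0^p$, $G_h^i$ at the agent's own level, and $\Gamma^i$ has the form $(I+U)^\top\Omega(I+U)$. Here $I\preceq\Omega\preceq2I$ and $U^2=0$, and $\|U\|$ is at most $30$, $1$ and $2\sqrt T$, respectively. Since $(I+U)^{-1}=I-U$, all their eigenvalues lie in $[1/\chi,\chi]$. The remaining blocks of $G^i$ have only the eigenvalues of $\Gamma^i$ and 1. By (4),

$$\chi I\succeq Q^i\succeq(1/\chi-\omega^2-2r)I\succeq(2\chi)^{-1}I.$$

*(b)* Take $Z_t=0$, that is, $K_t^*(e,q)=-\omega Je$, and any $\kappa\ge1$. For a hub agent, $Z_t^{[i]}=0$, because all nonzero rows of $J$ belong to the clique. For path agent $p$, the expression in Lemma 5 involves only rows $p$ and $p-1$ of $Z_t^{[p]}$, and these vanish. Hence $E_t(K^*)=0$.

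By Lemma 5 and (5), $\Phi_t(K^*)$ is block diagonal over the levels and does not depend on $\kappa$. On the hub levels it is multiplication by $1+\iota$, or by $1-\omega^2+\iota$ when $t=T-1$. On $V_0$ it and its inverse are

$$v\mapsto\big(\Delta(v^p+Xv^{p-1})\big)_p,\qquad v\mapsto\big(\Delta^{-1}v^p-X\Delta^{-1}v^{p-1}\big)_p.$$

These maps are one-hop and have norm at most 40. Lemma 2 identifies $K^*$ as the unique feedback NE. The closed loop is $(e,q)\mapsto(0,\omega Je)$, whose square is zero.

*(c)* A neighborhood contains either all hub agents or none, and the path part of $\Phi_{t,c}(K^*)$ is block triangular. The eigenvalues of $I-\frac12\Phi_{t,c}(K^*)$ therefore belong to

$$\Big\{0,\ \tfrac12,\ \tfrac{1\pm\iota}2,\ \tfrac{1+\omega^2\pm\iota}2\Big\}.$$

All have modulus at most $3/4$, and the matrix has norm at most 21. So Assumption 2 holds. Theorem 3, with $\Lambda$ enlarged to cover the initialization, gives convergence.

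*(d)* Let $\nu=k/240\ge\ln(4/\omega)$, and let $m_1$ be the first iteration with $\tau_{m_1}\ge4\nu$. Lemmas 7 and 6(iii) give $\operatorname{err}(K^{(m)})\ge\epsilon_T$ for all $m<m_1$. If $m_1=\infty$, we are done.

Otherwise, consider the iterations $m<m_1$ with $\tau_m\ge2\nu$. Their values of $\theta_m$ sum to at least $2\nu-1$, and Lemma 7 gives $\lambda_0(m)\ge\nu$ for each. The earlier values of $\theta_m$ sum to at most $2\nu+1$. By (8),

$$\lambda_1(m_1)\ge-\nu-(2\nu+1)+(2\nu-1)\psi(\nu).$$

Also $\tau_{m_1}\le4\nu+1$. Thus level 1 is charged at $m_1$ to height $\nu_1=2\nu^2$, or to height $\nu_1=e^\nu$ if the steps are cautious.

Apply Lemma 8 successively to $h=1,\dots,T-1$. It gives iterations $m_1<m_2<\dots<m_T$ and heights

$$\nu_h=2\nu^{2^h},\qquad\text{or}\qquad\nu_h=\exp^{(h)}(\nu)\ \text{ for cautious steps}.$$

By Lemma 6(ii), $\operatorname{err}(K^{(m)})\ge\epsilon_T$ for $m_h\le m<m_{h+1}$. If some $m_{h+1}$ is infinite, the inequality holds forever. Otherwise it holds for all $m<m_T$, and $m_T\ge\tau_{m_T}\ge\nu_{T-1}$. ∎

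**Normalization.** Shibl et al. (2025) require $\|A\|,\|B^i\|,\|Q^i\|,\|R^i\|\le L$ and $Q^i\succeq L^3(1+L^2)(1-\alpha)^{-2}I$, together with $(L,\alpha)$-stabilizability and detectability. A change of units achieves this. Take $\alpha=1/2$ and $L=1/(4\chi)$, and replace $(B^i,Q^i,R^i)$ by

$$\big(LB^i,\ (L/\chi)Q^i,\ (L^3/\chi)R^i\big).$$

The new $Q^i$ is at least $8L^3I$. Since $\|A^t\|\le L2^{-t}$ for $t\ge1$, zero gains certify stabilizability and detectability. Gains are multiplied by $1/L$, gaps by $L/\chi$, and steps by $\chi/L^3$. Iteration counts and cautiousness are unchanged. The lower bounds therefore hold under their Assumptions 1–3, with an accuracy threshold that is still inverse polynomial in $T$.

### 3.3. Best Choice of Radius

In $\mathbb G(T,\ell)$, the delay can be avoided by choosing $\kappa=1$. Our final result removes this option by adding an exponentially decaying tail to the equilibrium.

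**Theorem 9** *Fix $T\ge2$. There are games $\mathbb G'(T,\ell)$ that satisfy Theorem 4(a) and have a unique feedback NE, with $\|K_t^*(i,j)\|\le2^{-d(i,j)}$, for which the following hold. Let $\epsilon$ be sufficiently small in terms of $T$, let $\ell\ge\log_2(1/\epsilon)$, and run the truncated version from zero gains.*

*(a) For every $\kappa\ge1$ and every sequence of positive steps,*

$$\operatorname{err}(K^{(m)})>\epsilon\qquad\text{for all }m\le\Big(\frac{\log_2(1/\epsilon)}{960}\Big)^{2^{T-1}}.$$

*(b) For $\kappa=\lceil\log_2(1/\epsilon)\rceil$ and $s_m=1/2$, we have $|K^{(m)}-K^*|_{\max}\le\epsilon$ for all $m\ge C_T(\log_2(1/\epsilon))^{2^{T-1}}$, where $C_T$ depends only on $T$.*

**Proof for Theorem 9:** We add an independent component to $\mathbb G(T,\ell)$. Path agent $p$ receives a scalar state $f^p$ and a scalar control $v^p$. Path agent 1 also receives a scalar state $\sigma$. The new dynamics are

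$$\sigma_{t+1}=\text{noise},\qquad f_{t+1}^p=v_t^p+\omega\mathbf 1\{p=1\}\sigma_t+\text{noise}.$$

With $f^0=0$, path agent $p$ pays the additional control cost $\frac12(v^p)^2$ and state cost

$$\sigma^2+\tfrac12(f^p-f^{p-1})^2+\sum_{p'\ne p}(f^{p'})^2.$$

Each hub agent pays $\sigma^2+\|f\|^2$. The bounds in Theorem 4(a) remain valid.

All data are block diagonal over the two components, so iterates started at zero are block diagonal too. An agent may deviate in one component alone. Hence $\operatorname{err}$ is at least its value in either component.

In the new component, consider controls $v_t^p=-g_{t,p}\sigma_t$. For these, $P_{t+1}^p-Q^p$ is supported on the $(\sigma,\sigma)$ entry. Only the $\sigma$ column of $E_t^p$ can be nonzero, and with $g_{t,0}=0$ it equals

$$g_{t,p}-\tfrac12g_{t,p-1}-\tfrac\omega2\mathbf 1\{p=1\}+\tfrac\omega2\mathbf 1\{p=2\}.\tag{9}$$

The iterates therefore keep this form. The stage matrix $\Phi'$ is lower bidiagonal, with diagonal $1$ and subdiagonal $-1/2$. Its inverse has absolute row sums at most 2. Expression (9) vanishes at

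$$g_1^*=\omega/2,\qquad g_p^*=-\omega2^{-p}\quad(p\ge2).$$

Lemma 2, applied to the combined game, gives uniqueness. The decay bound follows from these values and Theorem 4(b).

*(a)* Suppose $\kappa\le\ell-2$. Truncation forces $g_{t,\kappa+2}=0$, so the entrywise error is at least $\omega2^{-\kappa-2}$. Some entry of $\Phi'(g_t-g^*)$ then has size at least $\omega2^{-\kappa-3}$. By (3), every iterate satisfies

$$\operatorname{err}(K^{(m)})\ge\omega^24^{-\kappa-3}.$$

Let $\epsilon\le(\omega^2/64)^2$. An iterate with $\operatorname{err}\le\epsilon$ can then exist only if $\kappa\ge\ell-1$ or $\kappa\ge\frac14\log_2(1/\epsilon)$. In either case, $k\ge\frac14\log_2(1/\epsilon)$. For sufficiently small $\epsilon$, we have $k\ge240\ln(10^5T)$ and $\epsilon<\epsilon_T$. Theorem 4(d), applied to the first component, proves (a).

*(b)* Let $\bar K$ equal $K^*$, except that $g_p^*$ is replaced by zero for $p>\kappa+1$. Since (9) is triangular, $\bar K$ is a fixed point of the truncated update. It lies within $\epsilon/2$ of $K^*$ entrywise.

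Its stage matrices are those of Theorem 4(b) together with $\Phi'$. Assumption 2 therefore holds with $\rho=3/4$ and $\Lambda=\chi$. Since $D=O(T\kappa+T^2)$, Theorem 3 proves (b). ∎

## 4. Numerical Example

The constants in Theorem 4 allow for arbitrary steps. For a particular step, the delay appears on a much smaller network. Take $\mathbb G(5,30)$, which has 60 agents and the same horizon as the experiment of Shibl et al. (2025). Then $\omega=1/120000$. We run the truncated version from zero gains with $s_m=1/2$, so the multiplier in (7) is $(1+a_{t,h}-\iota)/2$. The figures below are derived from (7) and are not simulation results.

**Radius $\kappa=1$.** Only $y_1$ is nonzero, and its norm at least halves at each step. While all $|z_{t,h}|\le\omega$, we have $a_{t,h}\le2\omega^2$, so each multiplier has modulus at most $3/4$. By induction,

$$|K^{(m)}-K^*|_{\max}\le\omega(3/4)^m.$$

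The error is below $10^{-12}$ after 60 iterations.

**Radius $\kappa=30$ (full information).** The leading nonzero block on the path is

$$y_{m+1}^{(m)}=-\tfrac25\,\omega\,6^m\,(1,1)^\top,\qquad1\le m\le29.$$

In this range, $\lambda_0(m)\ge1.79m-12.3$. The multiplier of $z_1$ has modulus at least $\max\{a_1/2,\,1/\sqrt2\}$. Therefore

$$\lambda_1(30)\ge-11.7-7(0.35)+\sum_{m=7}^{29}(3.58m-25.3)>880.$$

As $\tau_{30}=15$, level 1 is charged to height 880. By Lemma 8, level 4 is later charged to height $2\cdot440^8>10^{21}$. Lemma 6(ii) now gives

$$\operatorname{Gap}(K^{(m)})\ge\tfrac16\qquad\text{for all }30\le m\le10^{21}.$$

The two runs have the same initialization, the same step and the same limit. They differ only in the information available to the agents.

## 5. Conclusion & Future Work

We studied how the neighborhood radius affects the running time of natural policy gradient in networked LQ games. With bounded data, local linear stability can replace the noise condition, and for truncated gains it yields a guarantee that depends on the network only through the neighborhood dimension. That dimension enters with the power $2^{T-1}$. No schedule of common positive step sizes improves this power, even when the equilibrium is one-hop. Spatial decay of the equilibrium is thus not enough to make learning fast.

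Our lower bounds do not cover separate step sizes for different agents or stages, curvature-normalized updates, or random initialization. Future work could determine the complexity of these variants.
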